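# Pseudo-Likelihood Regression for Recurrent and Terminal Events over the Entire Follow-up Period

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-sample theory for transformation models of recurrent and terminal events stops at a time when a positive fraction of subjects is still under observation. This excludes trials with staggered entry that are analysed with all available follow-up. We remove the restriction for the weighted pseudo-likelihood estimator of Bellach and Kosorok (2026). The estimator is uniformly consistent over the entire follow-up period, the regression coefficients are asymptotically normal, and a weighted baseline process has a Gaussian limit. In the Box–Cox and logarithmic models, the transformation parameter may be estimated and the covariates may be unbounded. When covariates are bounded and some subjects outlive the follow-up, the unweighted process converges weakly if and only if an inverse-probability-weighted event count has finite variance. For regular designs that violate this criterion, we obtain normal limits at the rate $(n/\log n)^{1/2}$ and stable limits at slower rates, and we show that these rates cannot be improved.

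**Key words:** marginal mean; nonparametric maximum likelihood; positivity; staggered entry; transformation model.

## 1 Introduction

Subjects in clinical studies often experience repeated events, such as hospital admissions, until death ends the process. When subjects enter over calendar time, only the earliest recruits reach the longest follow-up times, and the risk set shrinks to a few individuals. Standard theory avoids this region through a positivity condition: the probability of remaining under observation must be bounded away from zero. To comply with it, the analyst has to choose a cut-off and discard all later events.

Ghosh and Lin (2002) introduced proportional means regression for this type of data, with Kaplan–Meier weights that keep deceased subjects in the risk set. Cortese and Scheike (2026) improve its efficiency by augmentation, and Scheike et al. (2026) separate administrative from random censoring. Bellach and Kosorok (2026) extend the model to the transformation class of Zeng and Lin (2006). Their Theorems 1 and 2 give uniform consistency and weak convergence of a weighted pseudo-likelihood estimator, assuming positivity, bounded covariates and a known link. Their simulations, however, use normal covariates, and their application selects the link from the data of a trial that was stopped during enrolment.

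Related results for an unknown link also require positivity. Kosorok, Lee and Fine (2004) estimate a transformation parameter for a single failure time. Meng et al. (2025) treat an unspecified link for recurrent events by sieves, with bounded covariates, exponential moments and no terminal event.

Theory without positivity is well developed for a single failure time. For the Kaplan–Meier estimator, Wang (1987) proved uniform consistency, Gill (1983) and Ying (1989) proved weak convergence, and Chen and Lo (1997) characterized the rates. For regression, see Andersen and Gill (1982) and Dabrowska (2006). These results do not cover the present estimator. Its recurrence residuals are not martingales, its weights are estimated, and each jump of its baseline depends on all the others, including the unstable last ones.

We prove consistency and weak convergence for the estimator of Bellach and Kosorok without positivity and without truncation. For the two standard families of links, we also remove the other two restrictions. The main tool is a likelihood comparison, carried out at all times simultaneously, which bounds every tail of the estimated baseline by the number of events observed in that tail. We combine it with the Kullback–Leibler and information-operator arguments of Murphy (1994, 1995) and Parner (1998), which Bellach et al. (2019) adapted to weighted likelihoods.

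Sections 2 and 3 describe the model and the estimator. Section 4 states the results, including a necessary and sufficient condition for root-$n$ convergence up to the endpoint. The conditions and proofs are in Appendix A, and the auxiliary results are in Section B.

## 2 Transformation Models for the Marginal Mean

Let $N^*(t)$ count the recurrences in $[0,t]$. It has unit jumps and is constant after the terminal event time $D\le\infty$. Let $Z$ be an external covariate process, available also after $D$, with left-continuous paths of bounded variation. The censoring time $C$ is independent of $(N^*,D,Z)$. We observe $n$ independent copies of $Z$, $X=D\wedge C$, $1(D\le C)$ and $N(t)=N^*(t\wedge C)$. Put
$$\pi(t)=P(C\ge t),\qquad y(t)=P(X\ge t),\qquad \tau=\sup\{t:y(t)>0\}\le\infty,$$
and replace $C$ by $C\wedge\tau$. Positivity is the condition $y(\tau)>0$, which we do not assume.

Integrals without limits are over $[0,\tau)$, and values at $\tau$ are left limits. Increasing functions are identified with measures, so that $\Lambda\{t\}$ is a jump and $N(t,\tau)$ is the number of observed recurrences after $t$.

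The model is $E\{N^*(t)\mid Z\}=\mu_{\theta_0}(t)$, where
$$\mu_\theta(t)=\mathcal G_\gamma\{H_\theta(t)\},\qquad H_\theta(t)=\int_0^te^{\beta^TZ(u)}d\Lambda(u),\tag{1}$$
$\theta=(\alpha,\Lambda)$ and $\alpha=(\beta,\gamma)\in\mathbb R^d$. The dependence among the recurrences and $D$ is unspecified. The Box–Cox family is $\mathcal G_\gamma(x)=\{(1+x)^\gamma-1\}/\gamma$ and the logarithmic family is $\mathcal G_\gamma(x)=\log(1+\gamma x)/\gamma$. In both, $\gamma\ge0$, and $\gamma=0$ is defined by continuity. For a known link, $\gamma$ is omitted from $\alpha$.

We write $g_\gamma=\mathcal G_\gamma'$ and $r_\theta=e^{\beta^TZ}g_\gamma(H_\theta)$. The subscript $0$ denotes evaluation at $\theta_0$, and $s(t)=E\,r_0(t)$.

## 3 The Weighted Pseudo-Likelihood Estimator

Let $\hat\pi$ be the left-continuous Kaplan–Meier estimator of $\pi$, with deaths preceding censorings at tied times. Define
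$$w(t)=1(X\ge t)+1(D\le C,\ D<t)\,\pi(t)/\pi(D),$$
and define $\hat w$ in the same way from $\hat\pi$. With $\mathbb P_n$ denoting the sample average, the log-pseudo-likelihood is
$$\ell_n(\theta)=\mathbb P_n\left[\int\log[r_\theta(t)\Lambda\{t\}]\,dN(t)-\mu_\theta(X)-\int_{(X,\tau)}\hat w\,r_\theta\,d\Lambda\right].\tag{2}$$
The estimator $\hat\theta=(\hat\alpha,\hat\Lambda)$ is any maximizer over $\alpha$ in a compact set $\mathcal A$ and over all increasing step functions with jumps at the observed recurrences. No bound is placed on $\Lambda$.

For a known link, (2) is the criterion in Section B.1 of Bellach and Kosorok (2026). Maximizing over $\gamma$ as well amounts to selecting the link within a family by the Akaike criterion.

## 4 Asymptotic Properties

Conditions C1)–C4) are listed in Section A.1. They require a continuous baseline with $\Lambda_0(\tau)<\infty$, an admissible link and covariate law, identifiability, and, in C4) only, a moment of $N(\tau)$. Put $\|\theta-\theta_0\|_\infty=|\alpha-\alpha_0|+\sup_{t\le\tau}|\Lambda(t)-\Lambda_0(t)|$.

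### 4.1 Consistency and Weak Convergence

**Theorem 1.** *Under C1)–C3), the estimator exists and $\|\hat\theta-\theta_0\|_\infty\to0$ in probability. If $y(\tau)>0$, the convergence is almost sure.*

**Theorem 2.** *Under C1)–C4),*
$$\sqrt n\left(\hat\alpha-\alpha_0,\ \int_0^{\,\cdot}\pi\,d(\hat\Lambda-\Lambda_0)\right)$$
*converges weakly in $\mathbb R^d\times\ell^\infty[0,\tau]$ to a tight centred Gaussian process. The same holds for $\sqrt n(\hat\theta-\theta_0)$ in $\mathbb R^d\times\ell^\infty[0,t]$, for every $t\le\tau$ with $\pi(t)>0$.*

To describe the limit, let $\|f\|_v$ be the sum of the supremum and the total variation of $f$ on $[0,\tau)$. Let $\mathcal H$ be the Banach space of pairs $h=(h_1,h_2)$, where $h_1=(h_\beta,h_\gamma)\in\mathbb R^d$, with norm $\|h\|=|h_1|+\|h_2\|_v$. Along the path $\{\alpha+\varepsilon h_1,(1+\varepsilon h_2)d\Lambda\}$, the derivatives of $\log(r_\theta d\Lambda)$ and $\mu_\theta$ are
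$$a_{\theta,h}=h_\beta^TZ+h_2+\kappa_\theta I_{\theta,h}+h_\gamma(\partial_\gamma\log g_\gamma)(H_\theta),\qquad \dot\mu_{\theta,h}=g_\gamma(H_\theta)I_{\theta,h}+h_\gamma(\partial_\gamma\mathcal G_\gamma)(H_\theta).$$
Here $\kappa_\theta=(g_\gamma'/g_\gamma)(H_\theta)$ and $I_{\theta,h}(t)=\int_0^t(h_\beta^TZ+h_2)dH_\theta$. Write $a_h=a_{\theta_0,h}$. We prove that, uniformly over $\|h\|\le1$,
$$\langle h,\hat\theta-\theta_0\rangle:=h_1^T(\hat\alpha-\alpha_0)+\int h_2\,\pi\,d(\hat\Lambda-\Lambda_0)=\mathbb P_n\varphi_{J^{-1}h}+o_p(n^{-1/2}).\tag{3}$$
The operator $J:\mathcal H\to\mathcal H$ is defined by $b^T(Jh)_1=E\int a_{(b,0)}a_h\pi\,d\mu_0$ for $b\in\mathbb R^d$, and
$$(Jh)_2(t)=E\left\{a_h(t)r_0(t)+e^{\beta_0^TZ(t)}\int_t^\tau\frac{\pi(u)}{\pi(t)}\kappa_0(u)a_h(u)\,d\mu_0(u)\right\}.\tag{4}$$
We may take $\pi$ continuous (Section A.1). With the censoring martingale $M^c(t)=1(C\le t,C<D)+\log\pi(t\wedge X)$, $t<\tau$, the influence function is then given by
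$$\varphi_h=\int a_h(dN-w\,d\mu_0)+\int\frac{q_h}{y}\,dM^c,\qquad q_h(u)=E\left\{1(D<u)\int_u^\tau a_h\pi\,d\mu_0\right\}.\tag{5}$$

For a known link, bounded covariates and $y(\tau)>0$, Theorems 1 and 2 reduce to those of Bellach and Kosorok (2026), and their condition M6) is not needed. In that case C4) reads $EN(\tau)^2<\infty$. They do not list this condition, but Theorem 3 shows that it is necessary.

### 4.2 The Baseline at the End of Follow-up

Whether the weight $\pi$ in Theorem 2 can be dropped depends on $W=\int dN/\pi$. Averaging over $C$ gives
$$EW^2=E\iint\frac{dN^*(u)\,dN^*(v)}{\pi(u\wedge v)}=EN^*(\tau)^2+\int E\{N^*(t,\tau)^2\}\,d\{1/\pi(t)\}.\tag{6}$$

**Theorem 3.** *Assume C1)–C3), that $\|Z\|_v$ is bounded, and that $P(D\ge\tau)>0$. The following are equivalent:*

1. *$\sqrt n(\hat\theta-\theta_0)$ converges weakly in $\mathbb R^d\times\ell^\infty[0,\tau]$ to a tight Gaussian process;*
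2. *$\|\hat\theta-\theta_0\|_\infty=O_p(n^{-1/2})$;*
3. *$EW^2<\infty$.*

With at most one event per subject, the criterion is the integral condition of Gill (1983) and Ying (1989). In general it also restricts the clustering of late recurrences.

To see what happens when it fails, let $\pi$ be continuous with $\pi(\tau)=0$. Suppose that, for some $c>0$ and $0<p\le1$,
$$\Lambda_0(t,\tau)\sim c\,\pi(t)^p,\qquad E[N^*(t,\tau)\{N^*(t,\tau)-1\}]=o\{\pi(t)^p\}\qquad(t\uparrow\tau).\tag{7}$$
Uniform staggered entry with a continuous positive rate at $\tau$ gives $p=1$. The second condition holds, for example, for mixed Poisson recurrences with a square-integrable frailty. Let $v_n=(n/\log n)^{1/2}$ if $p=1$, and $v_n=n^{p/(1+p)}$ if $p<1$.

**Theorem 4.** *Under the assumptions of Theorem 3, C4) and (7), we have $v_n\|\hat\theta-\theta_0\|_\infty=O_p(1)$, and $v_n\{\hat\Lambda(\tau)-\Lambda_0(\tau)\}$ converges in distribution. For $p=1$ the limit is centred normal with variance $c/\{2s(\tau)\}$. For $p<1$ it is stable of index $1+p$, with log-characteristic function*
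$$u\mapsto c\,p\,s(\tau)^{-p}\int_0^\infty(e^{iux}-1-iux)\,x^{-2-p}dx.$$
*No estimator of $\Lambda(\tau)$ has error $o_p(1/v_n)$ uniformly over the baselines with $d\Lambda_0\le d\Lambda\le2\,d\Lambda_0$. This holds even for Poisson recurrences with known $\alpha_0$ and no terminal event.*

Stable limits for inverse-probability-weighted means with small denominators appear in Ma and Wang (2020). Here the slow rate is confined to the end of the baseline, and $\hat\alpha$ remains asymptotically normal at the rate $\sqrt n$.

## 5 Discussion

The pseudo-likelihood can be fitted to all observed recurrences. Root-$n$ asymptotic normality holds for the covariate effects, the link parameter, and the baseline at times before $\tau$. The expansion (3) accounts for estimating the link, which the post-selection intervals of Bellach and Kosorok (2026) do not.

Several questions remain. The criterion in Theorem 3 is proved for bounded covariates and $P(D\ge\tau)>0$, although Theorems 1 and 2 need neither for the two standard families. We have not studied selection by the Takeuchi criterion, plug-in estimation of the variance in (3), or covariate-dependent censoring.

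## A Appendix

### A.1 Model Conditions

**C1)** $\Lambda_0$ is continuous and nondecreasing, with $0=\Lambda_0(0)<\Lambda_0(\tau)<\infty$. The point $\alpha_0$ is interior to the compact set $\mathcal A$.

**C2)** One of the following holds.

- **a)** The link $\mathcal G$ is known and three times continuously differentiable, with $\mathcal G(0)=0$, $g>0$ and $\mathcal G(\infty)=\infty$, and $\|Z\|_v$ is bounded. Either $\mathcal G$ is concave and $P(D\ge\tau)>0$, or $\mathcal G$ is convex and $\log g(ax)=o\{\mathcal G(x)\}$ as $x\to\infty$ for every $a>0$.
- **b)** The link belongs to the Box–Cox or the logarithmic family, with $\gamma$ known or unknown, and $E\exp(k\|Z\|_v)<\infty$ for all $k$.

**C3)** If $\alpha\in\mathcal A$, $\Lambda$ is continuous and finite on $[0,\tau)$, and $\mu_\theta=\mu_0$ almost surely, then $\theta=\theta_0$. If $E\int a_h^2d\Lambda_0=0$, then $h_1=0$ and $h_2=0$ $\Lambda_0$-almost everywhere.

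**C4)** $EN(\tau)^2<\infty$. If $\|Z\|_v$ is unbounded or $P(D\ge\tau)=0$, some moment of $N(\tau)$ of order greater than two is finite.

Section B.3 gives simple sufficient conditions for C3). Condition M4b) of Bellach and Kosorok bounds $\limsup\log g(ax)/\mathcal G(x/a)$ uniformly in $a$. It implies the growth condition in C2a), because a convex link satisfies $\mathcal G(x/a)\ge k\,\mathcal G\{x/(ka)\}$ for $k\ge1$.

*Conventions.* A change of time scale makes $\tau$ finite. We may also take $\pi$ continuous on $[0,\tau]$. To achieve this, insert after each earlier atom of $C$ an interval free of recurrences and deaths, and spread the tied censorings uniformly over it. The Kaplan–Meier factors telescope, so (2) is unchanged.

The letter $K$ denotes a constant and $F$ a variable of the form $K\exp(k\|Z\|_v)$; both may change from line to line. The constant $K$ may depend on previously fixed numbers $L$ and $\varepsilon$, but $k$ does not. All moments of $F$ are finite. In expressions such as $E\,r_{\hat\theta}$, the estimator is held fixed. We use $E(dN\mid Z)=\pi\,d\mu_0$, $E\{w(t)\mid D,Z\}=\pi(t)$, and the integration-by-parts bound
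$$\Big|\int f\,dm\Big|\le\|f\|_v\sup_t|m[0,t]|.\tag{8}$$

Let $\Lambda(\tau)\le L$ and $\|h\|\le1$. By C2) and (8), the processes $r_\theta$, $1/r_\theta$, $\kappa_\theta$, $a_{\theta,h}$ and $\dot\mu_{\theta,h}$ have variation norm at most $F$. In supremum norm they are Lipschitz in $\theta$ with constant $F$. In particular, $s$ has bounded variation and is bounded away from zero. By the chain rule and Taylor's theorem, $|d\dot\mu_{\theta,h}|\le F\,d\Lambda$, and
$$d\dot\mu_{\theta,h}-a_{\theta,h}r_\theta\,d\Lambda\quad\text{is discrete, with masses bounded by }F\Lambda\{t\}^2.\tag{9}$$

### A.2 Existence and Uniform Consistency

*Step 1: a likelihood comparison on every tail.* Put $\bar r_\theta(t)=\mu_\theta\{t\}/\Lambda\{t\}$ for $t\le X$, and $\bar r_\theta(t)=r_\theta(t)$ for $t>X$. For $u<\tau$ define
$$\Pi_u(\theta)=\mathbb P_n\int_{[u,\tau)}\hat w\,\bar r_\theta\,d\Lambda,\qquad \ell_{n,u}(\theta)=\mathbb P_n\int_{[u,\tau)}\log[n\pi r_\theta\Lambda\{t\}]\,dN-\Pi_u(\theta).$$
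The difference $\ell_n-\ell_{n,u}$ does not involve the jumps in $[u,\tau)$.

Fix $L>0$ and $\varepsilon\in(0,1)$, and suppose that $\Lambda(u-)\le L$. We construct an increasing step function $U$, free of $\varepsilon$ and with $U(u-)=0$, such that at recurrence times $t\ge u$
$$\log[r_\theta\Lambda\{t\}]\le\log U\{t\}+\varepsilon U(t)+F,\qquad \Pi_u(\theta)\ge c_n\int\pi\,dU,\qquad (\Lambda\wedge L)\{t\}\le KU\{t\}.\tag{10}$$
Here $c_n>0$ does not depend on $u$, $\theta$ or $\varepsilon$, and $1/c_n=O_p(1)$.

Under C2a), let $A$ bound $e^{\pm\beta^TZ}$ and take $U(t)=\mathcal G(\Lambda[u,t]/A)$.

- For the first bound, a concave link gives $r_\theta\Lambda\{t\}\le Ag(\Lambda[u,t]/A)\Lambda\{t\}\le A^2U\{t\}$. A convex link gives $\Lambda\{t\}\le AU\{t\}/g(0)$, and the growth condition gives $\log g\{H_\theta(t)\}\le\log g(AL+A\Lambda[u,t])\le\varepsilon U(t)+K$.
- For the second bound, note that $\mathcal G(x+z)-\mathcal G(x)\ge\mathcal G(z)/K$ for $x\le AL$ and $z\ge0$. This follows from $g>0$ for bounded $z$, and from $\mathcal G(\infty)=\infty$ for large $z$. Hence $\mu_\theta[u,t]\ge U(t)/K$. For a concave link, discard the terms after $X$ to obtain $K\Pi_u\ge\int\mathbb P_n1(X\ge t)\,dU(t)$. For a convex link, $\bar r_\theta d\Lambda\ge d\mu_\theta$ and $\hat w$ is nonincreasing, so summation by parts gives $K\Pi_u\ge\int\mathbb P_n\hat w\,dU$. Lemma 1 completes both cases, using $y\ge P(D\ge\tau)\pi$ in the first.
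- The third bound holds because $g$ is bounded below on $[0,L/A]$.

Under C2b), take $U\{t\}=g_\gamma\{\Lambda(t)\}\Lambda\{t\}$. The ratio $r_\theta(t)/g_\gamma\{\Lambda(t)\}$ lies in $[1/F,F]$, which gives the first bound. Moreover $\bar r_\theta\ge r_\theta/K$. This is immediate for decreasing $g_\gamma$; for increasing $g_\gamma$, its average over $[x',x]$ is at least $g_\gamma(x/2)/2\ge g_\gamma(x)/K$. Thus $\Pi_u\ge\int\mathbb P_n(\hat w/F)\,dU$, and Lemma 1 gives the second bound. Finally, $g_\gamma(x)\ge1/(1+Kx)$, so $U\{t\}\ge(\Lambda\{t\}\wedge L)/K$ whenever $\Lambda(t-)\le L$. This gives the third bound.

Now use $\log x\le\varepsilon x-\log\varepsilon$ and $\mathbb P_nN[t,\tau)\le\pi(t)\mathbb P_nW$. Recurrence times are almost surely distinct, so the first bound in (10) yields, for $v\ge u$,
$$\mathbb P_n\int_{[v,\tau)}\log[n\pi r_\theta\Lambda\{t\}]\,dN\le\varepsilon(1+\mathbb P_nW)\int\pi\,dU+\mathbb P_n\{FN[v,\tau)\}.\tag{11}$$
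If $\varepsilon(1+\mathbb P_nW)\le c_n/2$, it follows that
$$\ell_{n,u}(\theta)\le\mathbb P_n\{FN[u,\tau)\}-\Pi_u(\theta)/2.$$
For a fixed sample, $\Pi_0(\theta)\ge\mathbb P_n\mathcal G_\gamma\{\Lambda(X)/F\}$ tends to infinity with $\Lambda(\tau)$, uniformly in $\alpha$. On bounded sets, $\ell_n\to-\infty$ as any jump tends to zero. Hence a maximizer exists.

Since $EW=\int s\,d\Lambda_0<\infty$, a nonrandom $\varepsilon$ meets the above requirement with probability arbitrarily close to one. Compare $\hat\theta$ with the parameter obtained by replacing its jumps in $[u,\tau)$ by $1/(n\pi)$. The new baseline has mass at most $L+\mathbb P_nW$. By Lemma 1, its value of $\ell_{n,u}$ is at least $-O_p(1)\mathbb P_n\{FN[u,\tau)\}$. Maximality of $\hat\theta$ therefore gives
$$\Pi_u(\hat\theta)\le O_p(1)\,\mathbb P_n\{FN[u,\tau)\}\quad\text{uniformly over all }u\text{ with }\hat\Lambda(u-)\le L.\tag{12}$$

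By (10), $\int_{[u,\tau)}\pi\,d(\hat\Lambda\wedge L)$ obeys the same bound. It does so for all $u$, since it vanishes when $\hat\Lambda(u-)>L$. A nondecreasing function $k\ge0$ is a mixture of indicators of tails. Hence, uniformly over such $k$,
$$\int k\,\pi\,d(\hat\Lambda\wedge L)\le O_p(1)\,\mathbb P_n\Big(F\int k\,dN\Big).\tag{13}$$

*Step 2: consistency before $\tau$.* Take $u=0$ in (12). Then $\int\pi\,dU$ and $\mathbb P_n\mathcal G_{\hat\gamma}\{\hat\Lambda(X)/F\}$ are $O_p(1)$, so $\hat\Lambda(t_0)=O_p(1)$ for every $t_0<\tau$. Define
$$\tilde\Lambda(t)=\mathbb P_n\int_0^t\frac{dN}{\pi s}.$$
This increasing process has mean $\Lambda_0$ and converges to it uniformly on $[0,\tau]$. With $f=d\Lambda/d\tilde\Lambda$, the criterion (2) differs by a term free of $\theta$ from
$$\ell_n^\circ(\theta)=\mathbb P_n\int\big[\{1+\log(fr_\theta/r_0)\}\,dN-\hat w\,\bar r_\theta\,d\Lambda\big].$$
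By (8), Lemma 1 and $\hat w\le1$,
$$\ell_n^\circ(\hat\theta)\ge\ell_n^\circ(\alpha_0,\tilde\Lambda)=\mathbb P_n\Big\{N(\tau)-\int w\,d\mu_0\Big\}+o_p(1)=o_p(1).$$
By (11) with $u=0$, the contribution of $(t_0,\tau)$ to $\ell_n^\circ(\hat\theta)$ is at most $\varepsilon O_p(1)+\mathbb P_n\{FN(t_0,\tau)\}$. Given $\delta>0$, choose first $\varepsilon$ small and then $t_0$ near $\tau$. For large $n$, the contribution of $[0,t_0]$ then exceeds $-\delta$ with probability at least $1-\delta$.

We next bound this contribution from above, uniformly over $\Lambda(t_0)\le L$. Put
$$r_\theta^-(t)=e^{\beta^TZ(t)}\min[g_\gamma\{H_\theta(t-)\},\,g_\gamma\{H_\theta(t)\}].$$
Since $g_\gamma$ is monotone, $\bar r_\theta\ge r_\theta^-$. Also $\log(r_\theta/r_\theta^-)\le F\Lambda\{t\}$, so replacing $r_\theta$ by $r_\theta^-$ in the logarithm costs at most $L\max_iF_i/n=o_p(1)$. By Lemmas 1 and 2 and (8), uniformly in $\theta$,
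$$\mathbb P_n\int_0^{t_0}\log\frac{r_\theta^-}{r_0}\,dN=\int_0^{t_0}\pi E\Big(r_0\log\frac{r_\theta^-}{r_0}\Big)d\tilde\Lambda+o_p(1),\qquad\sup_{t\le t_0}|\mathbb P_n(\hat wr_\theta^-)-\pi Er_\theta^-|=o_p(1).$$
Since $\mathbb P_ndN=\pi s\,d\tilde\Lambda$, the contribution of $[0,t_0]$ is at most
$$-\int_0^{t_0}\pi E\Big[r_0\Big\{\frac{fr_\theta^-}{r_0}-1-\log\frac{fr_\theta^-}{r_0}\Big\}\Big]d\tilde\Lambda+o_p(1).$$
Now $x-1-\log x\ge(\sqrt x-1)^2$, and $\delta$ is arbitrary. By the Cauchy–Schwarz inequality, for each $t_1<\tau$,
$$E\int_0^{t_1}|r_{\hat\theta}^-\,d\hat\Lambda-r_0\,d\tilde\Lambda|=o_p(1).$$
The largest jump of $\hat\Lambda$ on $[0,t_1]$ therefore tends to zero. Since $|\mu_\theta(t)-\int_0^tr_\theta^-d\Lambda|\le F\sum_{u\le t}\Lambda\{u\}^2$, we obtain $E\sup_{t\le t_1}|\mu_{\hat\theta}(t)-\mu_0(t)|=o_p(1)$.

Every subsequence has a further subsequence along which this convergence holds almost surely for all $t_1<\tau$. Fix such a sample point and a limit point $\alpha_*$ of $\hat\alpha$. Along a further subsequence, $H_{\hat\theta}\to\mathcal G_{\gamma_*}^{-1}(\mu_0)$ locally uniformly, for almost every covariate path. By (8), $\hat\Lambda=\int_0^{\,\cdot}e^{-\hat\beta^TZ}dH_{\hat\theta}$ then converges locally uniformly to a continuous $\Lambda_*$ with $\mu_{\theta_*}=\mu_0$. Condition C3) gives $\theta_*=\theta_0$. Thus $\hat\alpha$ is consistent, and $\hat\Lambda$ is uniformly consistent on each $[0,t_0]$ with $t_0<\tau$.

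*Step 3: the endpoint.* Apply (13) with $L=\Lambda_0(\tau)+1$ and $k=1_{(t_0,\tau)}/\pi$. The average on the right has mean at most $K\Lambda_0(t_0,\tau)$, which vanishes as $t_0\uparrow\tau$. With Step 2, this shows that $\hat\Lambda\wedge L$, and hence $\hat\Lambda$, converges uniformly on $[0,\tau]$.

If $y(\tau)>0$, then $\hat\pi/\pi\to1$ and $\mathbb P_n1(X\ge\cdot)/y\to1$ uniformly almost surely. Every stochastic bound above then holds almost surely, by the strong law and Lemma 2. This proves Theorem 1. ∎

### A.3 Weak Convergence of the Weighted Process

Write $\Delta_n=\|\hat\theta-\theta_0\|_\infty$. We work on the event that $\hat\alpha$ is interior and $\hat\Lambda(\tau)\le L=\Lambda_0(\tau)+1$. Remainders are uniform over $\|h\|\le1$. Step 1 does not use C4).

*Step 1: the score equations.* The derivative of $\int\hat w\bar r_\theta d\Lambda$ with respect to $\Lambda\{t\}$ is
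$$\hat w(t)r_\theta(t)+e^{\beta^TZ(t)}\int_{[t,\tau)}\hat w\,\kappa_\theta r_\theta\,d\Lambda,$$
up to an error bounded by $1(X\ge t)F(\Lambda\{t\}+\sum_u\Lambda\{u\}^2)$. The error arises from expanding the increments of $g_\gamma(H_\theta)$ between $t$ and $X$. At $\hat\theta$ it is at most $F\hat w(t)\Delta_n$, because all jumps are at most $2\Delta_n$. By (8) and the monotonicity of $\hat w$, replacing $\hat\theta$ by $\theta_0$ in the display costs the same amount.

The first term of (2) has derivative $1/(n\Lambda\{t\})+\mathbb P_n\{e^{\beta^TZ(t)}\int_{[t,\tau)}\kappa_\theta dN\}$. In this average, the replacement costs at most $\Delta_n\pi(t)\mathbb P_n(FW)$. By Lemma 1, uniformly over recurrence times,
$$\frac1{n\hat\Lambda\{t\}}=S_n(t)-Q_n(t)+O_p(\Delta_n)\pi(t),\tag{14}$$
where
$$S_n=\mathbb P_n(\hat wr_0),\qquad Q_n(t)=\mathbb P_n\Big\{e^{\beta_0^TZ(t)}\int_{[t,\tau)}\kappa_0(dN-\hat w\,d\mu_0)\Big\}.$$
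On $[0,t_0]$, Lemmas 1 and 2 give $\sup|Q_n|=o_p(1)$. For $t>t_0$,
$$|Q_n(t)|/\pi(t)\le\mathbb P_n\Big(F\int_{t_0}^\tau dN/\pi\Big)+O_p(1)\Lambda_0(t_0,\tau).$$
Hence $\sup|Q_n|/\pi=o_p(1)$. Lemma 1 bounds $S_n/\pi$ from below, so uniformly in $t$,
$$\hat\Lambda\{t\}\le O_p(1)/\{n\pi(t)\}.\tag{15}$$
In particular, $\sum_t\pi(t)\hat\Lambda\{t\}^2=O_p(1/n)$. Differentiating (2) in the direction $h$ and using (9) now gives
$$\mathbb P_n\Big(\int a_{\hat\theta,h}\,dN-\int\hat w\,d\dot\mu_{\hat\theta,h}\Big)=O_p(1/n).\tag{16}$$

*Step 2: the estimated weights.* Condition C4) implies that, for some $\eta\in(1/2,1]$,
$$\int y^{-\eta}\pi\,d\Lambda_0<\infty.\tag{17}$$
If $P(D\ge\tau)>0$, take $\eta=1$. Otherwise the integral is at most $KE\{N(\tau)y(X)^{-\eta}\}$. This is finite for $\eta$ near $1/2$, by Hölder's inequality and $P\{y(X)\le x\}\le x$.

Let $\zeta(t)=\int_0^tdM^c/y$. For a fixed function $f$, define
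$$\Xi_h(f)=E\int1(t>D)\{f(t)-f(D)\}a_h(t)\pi(t)\,d\mu_0(t).$$
By Fubini's theorem, $\Xi_h(\zeta)$ is the last term of $\varphi_h$ in (5). Doob's inequality gives $\|\sup_{u\le t}|\zeta(u)|\|_2\le2y(t)^{-1/2}$, and the same bound holds for $\sqrt n\,\mathbb P_n\zeta$. Thus $\Xi_h(\zeta)$ is square integrable by (17). We claim that
$$\mathbb P_n\int(\hat w-w)\,d\dot\mu_{\hat\theta,h}=-\Xi_h(\mathbb P_n\zeta)+o_p(n^{-1/2}).\tag{18}$$

By Lemma 1 and (15), the part of the left side over $(t_0,\tau)$ is at most $O_p(n^{-1/2})\mathbb P_n\int_{t_0}^\tau y^{-\eta}dN$ in absolute value. The corresponding part of the right side has expected supremum at most $Kn^{-1/2}\int_{t_0}^\tau y^{-1/2}\pi\,d\Lambda_0$. By (17), both are negligible on the scale $n^{-1/2}$ as $t_0\uparrow\tau$.

On $[0,t_0]$, Lemma 1 gives, uniformly,
$$\hat w(t)-w(t)=-w(t)1(t>D)\{(\mathbb P_n\zeta)(t)-(\mathbb P_n\zeta)(D)\}+o_p(n^{-1/2}).$$
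The process $\sqrt n\,\mathbb P_n\zeta$ has a continuous weak limit there. With high probability it is therefore uniformly close to a step function with fixed knots and $O_p(1)$ heights. For a single step $1_{(u,\tau]}$, Theorem 1, (8) and Lemma 2 give
$$\mathbb P_n\Big\{1(D\le u)\int_u^{t_0}w\,d\dot\mu_{\hat\theta,h}\Big\}=E\Big\{1(D\le u)\int_u^{t_0}a_h\pi\,d\mu_0\Big\}+o_p(1).$$
The integrators have variation at most $F$, so (18) follows. The same approximation shows that $h\mapsto\sqrt n\,\Xi_h(\mathbb P_n\zeta)$ is asymptotically tight.

*Step 3: linearization in a weighted norm.* Put $\psi_{\theta,h}=\int a_{\theta,h}dN-\int w\,d\dot\mu_{\theta,h}$. Its mean is
$$\Psi_h(\theta)=E\int a_{\theta,h}\pi\,d\mu_0-E\dot\mu_{\theta,h}(C),\qquad\Psi_h(\theta_0)=0.$$
Define $\|\theta-\theta_0\|_\pi=|\alpha-\alpha_0|+\sup_t|\int_0^t\pi\,d(\Lambda-\Lambda_0)|$. By (8),
$$e(t):=|\alpha-\alpha_0|+\sup_{u\le t}|\Lambda(u)-\Lambda_0(u)|\le\min\{\|\theta-\theta_0\|_\infty,\ 3\|\theta-\theta_0\|_\pi/\pi(t)\}.$$
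Since $P\{\pi(C)\le x\}\le x$, this implies $Ee(C)^2\le6\|\theta-\theta_0\|_\infty\|\theta-\theta_0\|_\pi$.

The vector $(\alpha,H_\theta(t),I_{\theta,h}(t))$ differs from its value at $\theta_0$ by a linear term bounded by $Fe(t)$ and a remainder bounded by $Fe(t)^2$. As functions of this vector, $a_{\theta,h}$ is once and $\dot\mu_{\theta,h}$ twice continuously differentiable. Under C2a) the vector is bounded, and under C2b) all second derivatives are bounded by $F$. Consequently, as $\|\theta-\theta_0\|_\infty\to0$, $\Psi_h(\theta)$ differs from a linear functional of $\theta-\theta_0$ by at most
$$o(1)\int e\,\pi\,d\Lambda_0+K\,Ee(C)^2=o(\|\theta-\theta_0\|_\pi).$$

To identify the functional, let $\theta_\varepsilon=\theta_0+\varepsilon(\theta-\theta_0)$. By (9),
$$\Psi_h(\theta_\varepsilon)=-E\int\pi a_{\theta_\varepsilon,h}(r_{\theta_\varepsilon}d\Lambda_\varepsilon-r_0\,d\Lambda_0)+O(\varepsilon^2).$$
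The derivative of $\log r_{\theta_\varepsilon}(t)$ at zero is $a_{(\alpha-\alpha_0,0)}(t)+\kappa_0(t)\int_0^te^{\beta_0^TZ}d(\Lambda-\Lambda_0)$. Divide by $\varepsilon$, let $\varepsilon\downarrow0$ and apply Fubini's theorem. The functional is $-\langle Jh,\theta-\theta_0\rangle$.

*Step 4: invertibility.* For each $u$, the function $t\mapsto1(t\le u)\pi(u)/\pi(t)$ has variation norm at most $3$. Hence (4) gives
$$\|Jh-(h_1,sh_2)\|\le K\Big(|h_1|+\int|h_2|\,d\Lambda_0\Big).$$
By Helly's theorem and dominated convergence, $J$ is a compact perturbation of the invertible map $h\mapsto(h_1,sh_2)$.

Suppose that $Jh=0$. Pairing $Jh$ with $(h_1,\int_0^{\,\cdot}h_2d\Lambda_0)$ gives $E\int a_h^2\pi\,d\mu_0=0$. By C3), the right side of the last display vanishes, so $h=0$. By the Fredholm alternative, $J$ has a bounded inverse.

*Step 5: conclusion.* By C4) and Lemma 2, the functions $\psi_{\theta,h}$ form a Donsker class. Moreover $|\psi_{\theta,h}-\psi_{\theta_0,h}|\le F\{1+N(\tau)\}\|\theta-\theta_0\|_\infty$. Therefore
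$$\mathbb P_n\psi_{\hat\theta,h}=\mathbb P_n\psi_{\theta_0,h}+\Psi_h(\hat\theta)+o_p(n^{-1/2}).$$
Together with (16), (18) and Step 3, this gives
$$\langle Jh,\hat\theta-\theta_0\rangle=\mathbb P_n\varphi_h+o_p(n^{-1/2}+\|\hat\theta-\theta_0\|_\pi).$$
The process $\sqrt n\,\mathbb P_n\varphi_h$ is asymptotically tight and has Gaussian finite-dimensional limits. By Step 4, the supremum of the left side over $\|h\|\le1$ is at least $\|\hat\theta-\theta_0\|_\pi/K$. Thus $\|\hat\theta-\theta_0\|_\pi=O_p(n^{-1/2})$, and (3) follows. The choices $h_2=1_{[0,u]}$ and $h_2=1_{[0,u]}/\pi$ prove Theorem 2. ∎

### A.4 The Criterion for Root-$n$ Convergence

Here and in Section A.5, $F$ is bounded and $y\le\pi\le Ky$. Put $\varrho_n=|S_n-\pi s|+|Q_n|$, and suppose that $\sup\varrho_n/\pi^\nu=O_p(n^{-1/2})$ for some $\nu\ge0$. Multiply (14) by $\hat\Lambda\{t\}/(\pi s)$ and use (15) to obtain
$$\sum_{t>t_0}|\hat\Lambda\{t\}-\tilde\Lambda\{t\}|\le O_p(n^{-1/2})\,\mathbb P_n\int_{t_0}^\tau\pi^{\nu-2}dN+O_p(\Delta_n)\,\hat\Lambda(t_0,\tau).\tag{19}$$
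The $O_p$ terms do not depend on $t_0$.

*Sufficiency.* Let $EW^2<\infty$. Since $W\ge N(\tau)$, C4) holds. Lemma 1 with $\eta=1$ and Lemma 2 allow $\nu=0$ in (19). Put $\sigma^2(t_0)=E(\int_{t_0}^\tau dN/\pi)^2$, which vanishes as $t_0\uparrow\tau$. Then $E\int_{t_0}^\tau\pi^{-2}dN\le\sigma^2(t_0)$, and Lemma 2 gives
$$E\sup_{t>t_0}|(\tilde\Lambda-\Lambda_0)(t_0,t]|\le Kn^{-1/2}\sigma(t_0).$$
For $t_0$ near $\tau$ and large $n$, the coefficient of $\Delta_n$ in (19) is below $1/2$ with high probability. Theorem 2 on $[0,t_0]$ therefore gives $\Delta_n=O_p(n^{-1/2})$.

Substituting this back in (19) shows that $\sqrt n\sup_{t>t_0}|(\hat\Lambda-\Lambda_0)(t_0,t]|$ tends to zero in probability when first $n\to\infty$ and then $t_0\uparrow\tau$. The Gaussian convergence on $[0,t_0]$ thus extends to $[0,\tau]$. So statement 3 implies statement 1, which implies statement 2.

*Necessity.* Let $\Delta_n=O_p(n^{-1/2})$. For $t<\tau$, put $k_t(u)=1/\pi(u\wedge t)$ and $h^t=(0,k_te^{m\Lambda_0})$. Since $k_t$ is nondecreasing, $|\kappa_0I_{\theta_0,h^t}|\le Kh_2^t/m$. Fix $m$ so large that, for all $t$,
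$$k_t/2\le a_{h^t}\le Kk_t.$$
First take $h=h^0$, so that $a_h$ is bounded and at least $1/2$. By (16), the Lipschitz bounds and Lemma 1 with $\eta=1$,
$$\mathbb P_n\int a_h\,dN=\mathbb P_n\int w\,a_h\,d\mu_0+O_p(n^{-1/2})=E\int a_h\,dN+O_p(n^{-1/2}).$$
Centred sums of independent, identically distributed variables are $O_p(\sqrt n)$ only if the variance is finite (Ledoux and Talagrand, 1991, Section 10.1). Hence $EN(\tau)^2<\infty$, and (3) applies.

Next, $\|\pi a_{h^t}\|_v\le K$ uniformly in $t$. Indeed, $\pi k_t$ is monotone and at most one, and $u\mapsto1(v\le u)\pi(u)k_t(v)$ has variation norm at most $3$ for each $v$. By (4), $|(Jh^t)_1|+\|\pi(Jh^t)_2\|_v\le K$. So (8) gives
$$|\langle Jh^t,\hat\theta-\theta_0\rangle|\le K\Delta_n.$$
By (3), $\sqrt n\langle Jh^t,\hat\theta-\theta_0\rangle$ has a normal limit with variance $E\varphi_{h^t}^2$. Tightness of $\sqrt n\Delta_n$ forces these variances to be bounded in $t$.

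Apply Minkowski's inequality to (5), using $\|w(u)\|_2\le\pi(u)^{1/2}$ and the bound on $\zeta$. For any $t_1<\tau$,
$$\Big\|\int k_t\,dN\Big\|_2\le K+K\int\pi^{1/2}k_t\,d\Lambda_0\le\frac K{\pi(t_1)}+K\Lambda_0(t_1,\tau)^{1/2}\Big\|\int k_t\,dN\Big\|_2.$$
The last step uses the Cauchy–Schwarz inequality and $\int k_t^2\pi\,d\Lambda_0\le KE\int k_t^2dN\le KE(\int k_t\,dN)^2$. The norm is finite because $k_t$ is bounded. For $t_1$ near $\tau$, the last term can be absorbed on the left. Letting $t\uparrow\tau$ gives $EW^2<\infty$, which proves Theorem 3. ∎

### A.5 Rates and Limit Laws at the Endpoint

*Reduction to an average.* Conditions C4) and (7) give $EN^*(\tau)^2<\infty$ and $EN^*(t,\tau)^2\le K\pi(t)^p$. Choose $t_n$ with $\pi(t_n)=n^{-1/(1+p)}$. The expected mass of $\tilde\Lambda$ after $t_n$ is $O(1/v_n)$. By the calculation in (6),
$$E\Big(\int_0^{t_n}dN/\pi\Big)^2\le K+K\int_0^{t_n}\pi^p\,d(1/\pi)=O(n/v_n^2).$$
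Lemma 2 therefore gives $\sup|\tilde\Lambda-\Lambda_0|=O_p(1/v_n)$.

Every $\nu\in(0,1/2)$ is admissible in (19). The error from replacing $\hat w$ by $w$ in $\varrho_n$ is covered by Lemma 1 with $\eta=1-\nu$. For the rest, let $\pi(u_j)=2^{-j}$ and apply Lemma 2 on $[u_j,u_{j+1}]$ with $V=K\{w(u_j)+N[u_j,\tau)\}$. Here $EV^2\le K2^{-j}$, and $\sum_j2^{j\nu-j/2}<\infty$.

For $p=1$, take $\nu=1/4$; then $\int\pi^{\nu-2}dN$ has finite mean. For $p<1$, take $(1-p)/2<\nu<\min(1/2,1-p)$. The probability of observing any recurrence where $\pi<\varepsilon\pi(t_n)$ is $O(\varepsilon^{1+p})$. Taking expectations over the complementary times gives
$$\mathbb P_n\int\pi^{\nu-2}dN=O_p\big(n^{(1-p-\nu)/(1+p)}\big).$$
In both cases, the first term on the right of (19) is $o_p(1/v_n)$. On $[0,t_0]$, both $\hat\Lambda$ and $\tilde\Lambda$ have error $O_p(n^{-1/2})$. As in Section A.4, (19) gives first $\Delta_n=O_p(1/v_n)$ and then $\sup|\hat\Lambda-\tilde\Lambda|=o_p(1/v_n)$.

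*The limit law.* We have $\tilde\Lambda(\tau)=\mathbb P_nY$, where $Y=\int\xi\,dN$ and $\xi=1/(\pi s)$. Complex numbers of modulus one satisfy
$$\Big|\prod_jz_j-1-\sum_j(z_j-1)\Big|\le\sum_{j<k}|z_j-1||z_k-1|.$$
Apply this to $e^{iu\xi}$ at the observed recurrences, with $0<u<1$, and average over $C$. Let $T_1<T_2<\cdots$ be the jump times of $N^*$ before $\tau$. Then $Ee^{iuY}-1$ differs from $E\int(e^{iu\xi}-1)dN$ by at most
$$Ku\,E\sum_{j<k}\min\Big\{1,\frac u{\pi(T_j)}\Big\}\le Ku^2\Big(1+\int_{\pi>u}E[N^*(t,\tau)\{N^*(t,\tau)-1\}]\,d(1/\pi)\Big).$$
By (7), this is $o(u^{1+p})$ for $p<1$ and $o\{u^2\log(1/u)\}$ for $p=1$.

Put $B(x)=\Lambda_0\{t:\xi(t)>x\}$, so that $B(x)\sim c\{s(\tau)x\}^{-p}$, and put $\chi(z)=(e^{iz}-1-iz)/z$. Then
$$E\int(e^{iu\xi}-1-iu\xi)\,dN=u\int\chi(u\xi)\,d\Lambda_0=u\int_0^\infty\chi'(z)B(z/u)\,dz.$$
Here $|\chi'(z)|\le K/(1+z)$ and $\chi'(0)=-1/2$. For $p<1$, dominated convergence and integration by parts show that the expression is asymptotic to $cp\,s(\tau)^{-p}u^{1+p}\int_0^\infty\chi(z)z^{-1-p}dz$ as $u\downarrow0$. For $p=1$, it is asymptotic to $-cu^2\log(1/u)/\{2s(\tau)\}$. Evaluating the characteristic function of $Y-EY$ at $uv_n/n$ and taking its $n$th power gives the stated limits.

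*The lower bound.* In the Poisson model, compare $\Lambda_0$ with $d\Lambda_n=(1+f_n)d\Lambda_0$, where $f_n=\min\{1,v_n/(n\pi)\}$. Since $f_n$ is nondecreasing, $H_\theta(t)$ changes by at most $Kf_n(t)$, and so does the logarithm of the rate. By (7), the Kullback–Leibler divergence between the two samples is at most
$$Kn\int\pi f_n^2\,d\Lambda_0=O(1),\qquad\text{whereas}\qquad\Lambda_n(\tau)-\Lambda_0(\tau)=\int f_n\,d\Lambda_0\ge\frac1{Kv_n}.$$
Two hypotheses with bounded divergence cannot be tested with error probabilities tending to zero (Tsybakov, 2009, Theorem 2.2). This proves Theorem 4. ∎

## B Supplementary Material

### B.1 Lemma for the Kaplan–Meier Weights

Let $X_{(n)}=\max_iX_i$, $\bar Y(t)=\mathbb P_n1(X\ge t)$ and $R_n(t)=(\hat\pi/\pi)(t\wedge X_{(n)})$. For $t\le X_{(n)}$ we have $\hat w(t)=w(t)R_n(t)/R_n(t\wedge D)$. We use this formula to define $\hat w$ at later times, which leaves (2) unchanged. Each $\hat w$ is nonincreasing with values in $[0,1]$.

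**Lemma 1.** *Let $1/2<\eta\le1$.*

*(a) Uniformly in $t$, the quantities $R_n$, $1/R_n$ and $\mathbb P_n\{(w+\hat w)F\}/\pi$ are $O_p(1)$. Uniformly in $t\le X_{(n)}$, so are $y/\bar Y$ and $\pi/\mathbb P_n(\hat w/F)$.*

*(b) Uniformly in $t$, the quantities $y^\eta|R_n-1|$ and $y^\eta\,\mathbb P_n(|\hat w-w|F)/\pi$ are $O_p(n^{-1/2})$.*

*(c) For $t_0<\tau$, $R_n-1=-\mathbb P_n\zeta+o_p(n^{-1/2})$ uniformly on $[0,t_0]$, and $\sqrt n\,\mathbb P_n\zeta$ has a continuous Gaussian limit there.*

*Proof.* We use three facts from Gill (1980, 1983). The ratio of a Kaplan–Meier estimator to its target, stopped at $X_{(n)}$, is a nonnegative martingale with mean one. Next, $\sup_{t\le X_{(n)}}y/\bar Y=O_p(1)$. The third fact is the Kaplan–Meier expansion (c).

Let $\hat S$ be the left-continuous Kaplan–Meier estimator of $S(t)=P(D\ge t)$. Doob's inequality bounds $R_n$ and $\hat S/S$. Since $\hat\pi\hat S=\bar Y$, the ratio $1/R_n=(y/\bar Y)(\hat S/S)$ is bounded in probability too. Given $(D,Z)$, the process $w(t)/\pi(t)=1(C\ge t\wedge D)/\pi(t\wedge D)$ is a martingale with mean one. Doob's inequality thus bounds $\mathbb P_n(wF)/\pi$, and hence $\mathbb P_n(\hat wF)/\pi$.

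For $t\le X_{(n)}$, the inverse-weighting form of $\hat S$ (Satten and Datta, 2001) gives $\mathbb P_n\hat w=\bar Y+\hat\pi(1-\hat S)=\hat\pi$. By the Cauchy–Schwarz inequality, $\mathbb P_n(\hat w/F)\ge\hat\pi^2/\mathbb P_n(\hat wF)$. This proves (a).

For (b) we follow Gill (1983). Up to $X_{(n)}$, $dR_n=-R_n\,d(\mathbb P_nM^c)/\bar Y$. By (a) and $y\le\pi$, the martingale $\int_0^{\,\cdot}y^\eta dR_n$ has predictable variation at most $O_p(1/n)\int\pi^{2\eta-2}|d\pi|=O_p(1/n)$. By Lenglart's inequality, its supremum is $O_p(n^{-1/2})$. Integrating the monotone function $y^{-\eta}$ against it and using (8) gives the first assertion. The second follows from (a) and the formula for $\hat w$. ∎

### B.2 Lemma for Classes Indexed by Functions of Bounded Variation

**Lemma 2.** *Let $f_b$ be indexed by $b=(b_0,\dots,b_m)$, where $b_0$ ranges over a bounded Euclidean set and $b_1,\dots,b_m$ over functions of uniformly bounded variation norm. Suppose that, for a random variable $V$ and a random probability measure $Q$ on $[0,\tau]$,*
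$$|f_b|\le V,\qquad|f_b-f_{b'}|\le V\Big(|b_0-b_0'|+\sum_{j\ge1}\int_{[0,\tau]}|b_j-b_j'|\,dQ\Big).$$
*If $EV<\infty$, the class is Glivenko–Cantelli. If $EV^2<\infty$, it is Donsker and $E\sup_b|\mathbb P_nf_b-Ef_b|\le K(EV^2/n)^{1/2}$, where $K$ depends only on the dimensions and bounds of the index set.*

*Proof.* For $q=1,2$, let $\bar Q=E(V^qQ)/EV^q$. Functions with a common bound on their variation norm are covered by $\exp(K/\varepsilon)$ brackets of size $\varepsilon$ in $L_q(\bar Q)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). By Jensen's inequality, these yield $\exp(K/\varepsilon)$ brackets of size $\varepsilon\|V\|_q$ for the class. Theorems 2.4.1, 2.5.6 and 2.14.2 of the same book give the three conclusions. ∎

The classes in Appendix A have this form. For a left-continuous $k$ of bounded variation and a right-continuous $b$ of bounded variation with $b(0)=0$,
$$\int_0^tk\,db=k(t)b(t)-\int_{[0,t)}b(u)\,dk(u+).$$
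Thus $H_\theta$ and $I_{\theta,h}$ satisfy the Lipschitz condition with indices $\alpha$, $h_1$, $\Lambda$ and $\int_0^{\,\cdot}h_2d\Lambda$. We add $h_2$ and the left limits of $\Lambda$ as further indices. The condition is preserved by smooth functions, by minima, and by integration against $dN$, $dw$ or $d\mu_0$. A time index $t$ is represented by the function $1_{[0,t)}$ and the values of the other indices at $t$. One can take $V=F\{1+N(\tau)\}$, except for increments of $\tilde\Lambda$, where $V=K\int dN/\pi$ over the interval concerned.

### B.3 Identifiability

**Proposition 1.** *Under C1) and C2), condition C3) holds in each of the following cases.*

*(a) The link is known, and $b=0$ is the only vector for which $b^TZ(t)$ is almost surely constant for $\Lambda_0$-almost every $t$.*

*(b) The parameter $\gamma$ is unknown, $Z$ is time-fixed with nonsingular covariance, and $\beta_0\ne0$.*

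Case (a) is condition M5) of Bellach and Kosorok (2026), with $\Lambda_0$ as the reference measure. The need for $\beta_0\ne0$ in (b) is familiar from Kosorok, Lee and Fine (2004).

*Proof.* If $a_h=0$ almost everywhere, then $\dot\mu_{\theta_0,h}=\int_0^{\,\cdot}a_hd\mu_0=0$.

In case (a), this gives $I_{\theta_0,h}=0$, so $h_\beta^TZ+h_2=0$ almost everywhere. Similarly, $\mu_\theta=\mu_0$ gives $d\Lambda/d\Lambda_0=e^{(\beta_0-\beta)^TZ}$. Both parts of C3) follow.

In case (b), $\mathcal G_\gamma(x)=x+c_\gamma x^2/2+O(x^3)$, where $c_\gamma=\gamma-1$ or $c_\gamma=-\gamma$. Let $x=\Lambda_0(t)\downarrow0$. The equations $\mu_\theta=\mu_0$ and $\dot\mu_{\theta_0,h}=0$ give, respectively,
$$\Lambda(t)=e^{(\beta_0-\beta)^TZ}x+\tfrac12(c_{\gamma_0}-c_\gamma)e^{(2\beta_0-\beta)^TZ}x^2+O(x^3),$$
$$-\int_0^th_2\,d\Lambda_0=h_\beta^TZ\,x\pm\tfrac12h_\gamma e^{\beta_0^TZ}x^2+O(x^3).$$
The left sides are nonrandom, so the coefficients are too. The linear terms give $\beta=\beta_0$ and $h_\beta=0$. Since $\beta_0^TZ$ is not constant, the quadratic terms give $\gamma=\gamma_0$ and $h_\gamma=0$. Then $\Lambda=\Lambda_0$ and $h_2=0$ almost everywhere. ∎
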